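# Optimal Common Policies for One-Bit Distributed Detection with Ordered Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-bit detection with ordered transmissions, each sensor sets a timer from its own observation, and the first sensor to fire decides for the network. Braca, Marano and Matta gave sufficient conditions for such a scheme to be consistent. We determine the best scheme, for iid observations drawn from one of two known, mutually absolutely continuous laws.

When $n\ge2$ sensors follow a common rule, the optimal operating characteristic is exactly that of a fusion center that knows both the smallest and the largest local likelihood ratio. We construct a rule that attains it at every false-alarm level, and we give the optimal common rule for a Poisson network in closed form. Consistency as $n\to\infty$ is possible if and only if the log-likelihood ratio is unbounded on at least one side. In that case we bound the optimal miss exponent from both sides, also for sensor-dependent rules, and the bounds match up to an arbitrarily small change of level. For a Gaussian shift of $\mu$ standard deviations and a fixed level, the optimal $\log(1/\beta)$ is of order $e^{\mu\sqrt{2\log n}}$, against $\mu\sqrt{2\log n}$ for the earlier detector.

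## I. Introduction

Communication accounts for much of the energy spent by a wireless sensor network, so a distributed detector should use few messages. Censoring achieves this by silencing the sensors whose data are weak [4]. Ordering achieves it by letting the sensors with strong data speak first and stopping the others once the decision is clear [3].

We consider the case in which only one message is allowed. After sensing, each node chooses a firing time and a binary vote. The earliest vote becomes the global decision, and all other transmissions are cancelled. As in [1], the signaling needed to halt the network is not counted.

The winning vote carries two kinds of evidence. One is the winner's observation, and the other is the silence of the remaining sensors. Ordering by the modulus of the log-likelihood ratio takes only the first into account. This paper shows how to combine the two optimally.

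### A. Related work & motivations

Blum and Sadler [3] introduced ordered transmissions to reach centralized performance with fewer messages. Later work applies ordering to counting rules [6] and uses feedback to reorder the sensors [7]. Hesham, Sultan and Nafie [5] limit the number of messages and derive the Bayes fusion rule, which contains a correction for the silent sensors. They keep the ordering by log-likelihood modulus.

The closest work is that of Braca, Marano and Matta [1] (see also [2]), who proposed the one-bit scheme. Their consistency theorem [1, Ths. 1 and 2] requires:

- a local statistic with unbounded support, lying in extreme-value domains of attraction;
- dominance of its right tail under one hypothesis and of its left tail under the other;
- a network size which, once normalized, converges in probability to a positive variable.

For symmetric shift problems they also bound the miss probability [1, Th. 3]. The paper [1] neither optimizes the ordering nor gives a converse, and it leaves the effect of clock offsets open.

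Several ideas used below have antecedents. Criteria for which of several populations supplies a running maximum go back to Resnick [8], and Theorem 1 is a result of that kind. Unbounded likelihood ratios are known to govern learning from an extreme order statistic (Milgrom [9]; Di Tillio, Ottaviani and Sørensen [10, Th. 3]). The balancing of two rare events in Theorem 2 recalls Hellman and Cover [11]. For parallel fusion, the optimality of likelihood-ratio quantizers and the asymptotic optimality of identical rules are treated by Tsitsiklis [12], [13]. The additive representation of a symmetric increasing set in Appendix C is the continuous form of a property of threshold graphs [14].

### B. Main results & organization

The main result, Theorem 3, gives the exactly optimal common policy at every false-alarm level, for every fixed size $n\ge2$ and for every Poisson network. Beyond mutual absolute continuity, it needs no assumption on the two laws. We know of no earlier solution of this design problem.

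The other results are asymptotic. Theorem 1 removes the attraction hypothesis of [1], weakens its hypothesis on the size, and shows that tail dominance is necessary. Theorem 2 gives one policy, requiring no knowledge of the size, that is consistent as $n\to\infty$ whenever any policy is. Theorem 4 gives the optimal miss exponent for unbounded log-likelihood ratios and deterministic size, with a converse that covers sensor-dependent rules.

Section II sets up the problem and Section III states the theorems. Section IV treats examples, including the clock-offset questions of [1], and Section V concludes. Proofs are in the appendices.

## II. Problem statement

### A. Preliminaries

The observations $X_1,X_2,\dots$ take values in an arbitrary measurable space. They are iid with law $P_j$ under $\mathcal H_j$, $j=0,1$. Throughout, $P_0$ and $P_1$ are distinct and mutually absolutely continuous, and $L=\log(dP_1/dP_0)$. We call $L$ *unbounded* if $|L|$ is not essentially bounded. We write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation under $\mathcal H_j$, and $\alpha$ and $\beta$ for the false-alarm and miss probabilities.

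The active sensors are $1,\dots,N$. Unless stated otherwise, $N=n$ is deterministic. A random size is indexed by a parameter $\nu\to\infty$. It may depend on the data, in a way that may differ between the hypotheses. We call it *tight* if
$$\lim_{c\to\infty}\limsup_{\nu\to\infty}\mathbb P_j\big(N\notin[\nu/c,\,c\nu]\big)=0,\qquad j=0,1 .$$
This holds when $N/\nu$ converges in probability to a positive variable, as assumed in [1].

### B. Detector design

**Definition 1** *(Policy).* Sensor $i$ computes a firing time $\tau_i\in[0,\infty]$ and a vote $D_i\in\{0,1\}$ from $X_i$ and private randomness. The decision is the vote of the earliest sensor, with ties broken uniformly. An empty network decides by a coin of chosen bias. The policy is *common* if all sensors use the same rule. ◇

A longer message would add nothing. If a fusion center decided from the first message and its arrival time, the sender could compute that decision itself. A deadline with a default decision is also covered, since late sensors can fire at the deadline and vote for the default.

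We may always assume that the $\tau_i$ are atomless and lie in $(0,1)$. Indeed, let $F$ be the average of their cdfs under $\mathcal H_0$, and replace $\tau_i$ by a uniform point of $[F(\tau_i-),F(\tau_i)]$. This preserves the order and breaks ties uniformly. With $Z_i=(2D_i-1)/\tau_i$, the network then decides $\mathcal H_1$ exactly when
$$\max_{i\le N}Z_i+\min_{i\le N}Z_i>0. \tag{1}$$
Conversely, an atomless local statistic $Z$ defines the policy $\tau=1/|Z|$, $D=1\{Z>0\}$. This is the modulus-ordered (MO) policy of [1] with zero threshold. The choice $Z=L(X)$ is called $\ell$-MO.

## III. Exact and asymptotic analysis

### A. Relevant background

Let $F_L$ be the cdf of $L(X)$ under $\mathcal H_0$. The *rank* $U_i$ is a uniform point of $[F_L(L(X_i)-),F_L(L(X_i))]$. Thus ranks order the sensors by likelihood ratio, with ties broken at random. Put
$$r(u)=e^{F_L^{-1}(u)},\qquad G(u)=\int_0^u r(s)\,ds,\qquad \rho(p)=1-G(1-p).$$

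**Lemma 1** *(Ranks).* The rank is uniform on $(0,1)$ under $\mathcal H_0$ and has density $r$ under $\mathcal H_1$. Every event $A$ determined by one sensor satisfies
$$G(\mathbb P_0(A))\le \mathbb P_1(A)\le\rho(\mathbb P_0(A)). \tag{2}$$
◇

Uniformity and the identity $F_L^{-1}(U_i)=L(X_i)$ a.s. are the standard properties of the distributional transform [15]. The density follows by change of measure, and (2) is the Neyman–Pearson lemma.

The function $r$ is positive and nondecreasing. Hence $G$ is convex, $\rho$ is concave, and $G(p)\le p\le\rho(p)$. Moreover, $L$ is unbounded exactly when $r(0+)/r(1-)=0$.

**Definition 2** *(Tail dominance).* For an atomless statistic $Z$, let $\bar F_j(z)=\mathbb P_j(|Z|>z)$ and $z^*=\operatorname{ess\,sup}|Z|$. We call $Z$ *tail dominant* if
$$\frac{\mathbb P_1(Z<-z)}{\bar F_1(z)}\to0\quad\text{and}\quad\frac{\mathbb P_0(Z>z)}{\bar F_0(z)}\to0\qquad\text{as } z\uparrow z^* .$$
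◇

For $z^*=\infty$ this is condition iv) of [1, Th. 1].

### B. Detection properties

We call a policy *consistent* if $\alpha+\beta\to0$ as the network grows.

**Theorem 1** *(MO consistency).* Let $Z$ be an atomless statistic that does not depend on the size, and consider the rule (1).

i) The following are equivalent: $Z$ is tail dominant; the rule is consistent for deterministic size; the rule is consistent for every tight size.

ii) The rule is consistent for every size with $N\to\infty$ in probability if and only if
$$\mathbb E_1\!\left[\frac{1\{Z<0\}}{\bar F_1(|Z|)}\right]+\mathbb E_0\!\left[\frac{1\{Z>0\}}{\bar F_0(|Z|)}\right]<\infty .$$
◇

*Proof:* See Appendix A.

When the decision is correct, the winning statistic equals $\max Z_i$ under $\mathcal H_1$ and $\min Z_i$ under $\mathcal H_0$. Part i) therefore contains [1, Th. 1] and the zero-threshold part of [1, Th. 2].

We next ask when a suitable statistic exists. Define the *product policy* by
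$$\tau=\min\{U\,G(U),\ (1-U)(1-G(U))\},\qquad D=1\{U+G(U)>1\}. \tag{3}$$
Each term in the minimum is the product of a tail probability under $\mathcal H_0$ and the same tail probability under $\mathcal H_1$.

**Theorem 2** *(Existence of a consistent policy).*

i) If $L$ is unbounded, the product policy is consistent for every tight size.

ii) If $|L|\le\log\kappa$ a.s., then for every $n$, every policy with $\alpha\le1/4$, common or not, has
$$\beta\ge4^{-\kappa^2}\big(1-e^{-1/(4\kappa)}\big).$$
◇

*Proof:* See Appendix B.

We now turn to optimal design. Let $U_-$ and $U_+$ be the smallest and largest ranks. For $n\ge2$ sensors, the likelihood ratio of this pair is
$$\Lambda_n(u,v)=r(u)\,r(v)\left[\frac{G(v)-G(u)}{v-u}\right]^{n-2}. \tag{4}$$
We regard $\Lambda_n$ as a symmetric function on $(0,1)^2$, with the bracket equal to $r(u)$ on the diagonal. Given $\alpha\in(0,1)$, choose $\lambda$ and $s\in[0,2]$ so that
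$$\mathcal W=\{\Lambda_n>\lambda\}\cup\{\Lambda_n=\lambda,\ u+v>s\}$$
satisfies $\mathbb P_0((U_-,U_+)\in\mathcal W)=\alpha$. This is possible because the pair has a density. Set $h(u)=\inf\{v:(u,v)\in\mathcal W\}$, with $\inf\emptyset=1$.

**Theorem 3** *(Optimal common policy).* Let $\alpha\in(0,1)$.

i) Let $N=n\ge2$. Among common policies with false-alarm probability at most $\alpha$, the miss probability is minimized by the rule (1) with
$$Z_i=U_i-h(U_i).$$
The minimum is $\mathbb P_1((U_-,U_+)\notin\mathcal W)$, the miss probability of the most powerful level-$\alpha$ test based on $(U_-,U_+)$.

ii) Let $N$ be Poisson with mean $\nu$ under both hypotheses, independently of the data. Put $u_0=\mathbb P_0(L\le0)$ and
$$\Psi_i=L(X_i)+\nu\int_{u_0}^{U_i}|r(u)-1|\,du. \tag{5}$$
Let sensor $i$ fire at time $1/|\Psi_i-\lambda/2|$. It votes 1 if $\Psi_i>\lambda$, votes 0 if $\Psi_i<\lambda$, and votes 1 with probability $p$ if $\Psi_i=\lambda$. An empty network decides as a sensor with $\Psi=0$ would. Then some $\lambda\in\mathbb R$ and $p\in[0,1]$ give false-alarm probability $\alpha$, and the resulting policy minimizes $\beta$ among common policies of level $\alpha$. ◇

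*Proof:* See Appendix C.

Thus one bit from one sensor is worth as much as two unquantized values held by two different sensors. For $n=2$ it attains the centralized optimum. In (5), the first term measures the sensor's own evidence, and the second accounts for the silence of the others.

Theorem 3 also identifies a case in which the ordering of [1] cannot be improved.

**Corollary** *(Symmetric problems).* Suppose that $L(X)$ is atomless and that its law under $\mathcal H_1$ is the law of $-L(X)$ under $\mathcal H_0$. Let $N$ be independent of the data, with the same law under both hypotheses. Then $\ell$-MO with zero threshold minimizes $\alpha+\beta$ among common policies. ◇

*Proof:* Condition on $N=n$. The cases $n\le1$ are immediate. For $n\ge2$, let $x<y$ be the extreme log-likelihood ratios. Then (4) equals
$$e^{x+y}\left[\frac{\mathbb P_1(x<L<y)}{\mathbb P_0(x<L<y)}\right]^{n-2}.$$
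If $x+y>0$, the interval $(x,y)$ consists of a symmetric interval, possibly empty, and a subset of $(0,\infty)$. So the bracket is at least 1 and $\Lambda_n>1$. Likewise $\Lambda_n<1$ if $x+y<0$. Hence $\ell$-MO is the likelihood-ratio test on $(U_-,U_+)$ with threshold 1, and Theorem 3 i) applies. ∎

For the rate of decay, let $\beta_n^*(\alpha)$ be the minimum in Theorem 3 i). Let $\beta_n^{**}(\alpha)$ be the corresponding infimum over all policies, common or not. Extend $G$ and $\rho$ by the value 1 on $(1,\infty)$, and define
$$w_n(x,y)=n\rho(x/n)+\log^+\frac1{nG(y/n)} .$$
With $E_1,E_2$ independent unit exponentials, put
$$K_n(\alpha)=\inf\{k:\ \mathbb P(w_n(E_1,E_2)\le k)\ge\alpha\},\qquad c_\alpha=\log\frac1{1-\alpha}.$$

**Theorem 4** *(Optimal miss exponent).* Let $L$ be unbounded and $0<\alpha'<\alpha<\alpha''<1$. Then $K_n(\alpha')\to\infty$ and
$$(1-o(1))K_n(\alpha')\le\log\frac1{\beta_n^*(\alpha)}\le\log\frac1{\beta_n^{**}(\alpha)}\le(1+o(1))K_n(\alpha''). \tag{6}$$
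If in addition $\log^+[1/(nG(y/n))]=o(n\rho(1/n))$ for every $y>0$, then
$$\log\frac1{\beta_n^*(\alpha)}\sim\log\frac1{\beta_n^{**}(\alpha)}\sim n\rho(c_\alpha/n). \tag{7}$$
◇

*Proof:* See Appendix D.

*Remark.* The exponent in (7) is that of the classical OR rule, implemented with a deadline. The content of (7) is that no policy has a larger exponent under the extra condition. Without that condition the second term of $w_n$ can dominate, as Section IV-C shows.

## IV. Applications

### A. Gaussian observations

Let $X_i$ be Gaussian with unit variance and mean $-\mu/2$ under $\mathcal H_0$ or $\mu/2$ under $\mathcal H_1$. Here $\mu>0$ is the SNR of [1]. Put
$$\omega_n=\exp\big(-\mu\sqrt{2\log n}-\mu^2/2\big).$$

**Proposition 1** *(Gaussian rates).*

i) For fixed $\alpha\in(0,1)$,
$$\log\frac1{\beta_n^*(\alpha)}\sim\log\frac1{\beta_n^{**}(\alpha)}\sim c_\alpha\exp\big(\mu\sqrt{2\log n}-\mu^2/2\big).$$
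The $\ell$-MO detector with the quantile threshold of [1, Th. 2] has miss probability of exact order $\omega_n$.

ii) For fixed priors $\pi_0,\pi_1>0$, the least error probability of a common policy is asymptotic to
$$\pi_{\min}\Big(2+\log\frac{\pi_{\max}}{\pi_{\min}}\Big)\,\omega_n .$$
◇

*Proof:* See Appendix E.

At a fixed level, therefore, the optimal value of $\log(1/\beta)$ is exponentially larger than that of the detector in [1]. By the Corollary and part ii), zero-threshold $\ell$-MO has $\alpha=\beta\sim\omega_n$. It is optimal among common policies for equal priors, and it loses a constant factor for all other priors.

### B. Networks of random size

For the same observations in a Poisson network, let $\varphi$ be the standard Gaussian density. The optimal statistic (5) becomes
$$\Psi_i=\mu X_i+\nu\int_0^{X_i}\big|\varphi(x-\mu/2)-\varphi(x+\mu/2)\big|\,dx .$$
This is an odd increasing function of $X_i$, so $\lambda=0$ gives the $\ell$-MO ordering. At any other level, the threshold $\lambda$ changes the order of transmission as well as the votes.

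### C. An example with energy measurements

Let $X_i$ be exponential with mean 1 under $\mathcal H_0$ and mean $m>1$ under $\mathcal H_1$. Here $L$ is bounded below and unbounded above, so zero-threshold $\ell$-MO has $\alpha\to1$. The product policy, whose timer is
$$\tau=\min\big\{(1-e^{-X})(1-e^{-X/m}),\ e^{-(1+1/m)X}\big\},$$
is consistent without knowing the size.

Since $\rho(p)=p^{1/m}$ and $nG(y/n)\to y/m$, equation (7) gives
$$\log(1/\beta_n^*(\alpha))\sim c_\alpha^{1/m}\,n^{1-1/m}.$$
If the hypotheses are exchanged, then $G(p)=p^m$ and $\rho(p)\le mp$. Now $w_n/\log n\to m-1$ pointwise, and (6) gives $\beta_n^*(\alpha)=n^{-(m-1)+o(1)}$.

### D. Sensor-dependent rules

The restriction to common policies in Theorem 3 is needed. Let $n=3$, and let $X_i\in\{0,1\}$ differ from the index of the true hypothesis with probability $q<1/2$. Then $r=q/(1-q)$ below $1-q$, and $r=(1-q)/q$ above it.

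When the extreme ranks $u<v$ lie on opposite sides of $1-q$, (4) gives $\Lambda_3>1$ exactly when $(1-v)/q<u/(1-q)$. The test $\Lambda_3>1$ thus reports the observation of a uniformly chosen sensor. So the best common policy has $\alpha+\beta=2q$.

Now let sensor 1 vote 1 at time 1 if $X_1=1$, let sensor 2 vote 0 at time 2 if $X_2=0$, and let them stay silent otherwise. Let sensor 3 vote $X_3$ at time 3. Then $\alpha+\beta=q+3q^2-2q^3<2q$.

### E. Resilience to clock offset

Suppose that sensor $i$ fires at time $1/|Z_i|+\xi_i$ and votes $1\{Z_i>0\}$. The offsets $\xi_i$ are iid and independent of the $Z_i$. For offsets uniform on an interval of length $\Delta$, [1, Sect. IV-E] asks whether some $\Delta$ destroys consistency, and how $\Delta$ affects the rate.

**Proposition 2** *(Offsets).*

i) If $Z$ is atomless and tail dominant with $z^*=\infty$, and the offsets are bounded below, the detector remains consistent for every tight size.

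ii) Let $Z=X$ be Gaussian with unit variance and mean $-\theta_0<0$ under $\mathcal H_0$ or $\theta_1>0$ under $\mathcal H_1$. For uniform offsets with any fixed $\Delta\ge0$, the error probability under $\mathcal H_j$ is asymptotic to
$$\exp\big(-2\theta_j\sqrt{2\log n}-2\theta_j^2\big).$$
◇

*Proof:* See Appendix F.

In the example of [1], a fixed $\Delta$ therefore affects neither consistency nor the leading term of the error.

## V. Summary

For iid observations with equivalent laws and a fixed size $n\ge2$, the best common one-bit policy performs exactly as the likelihood-ratio test on the two extreme ranks. In a Poisson network, the best common policy orders the sensors by a log-likelihood ratio with an explicit correction. Consistency is possible exactly when the log-likelihood ratio is unbounded, and sensor-dependent rules then give no gain in the miss exponent, in the sense of (6). We have not determined the finite-size optimum for sensor-dependent rules, or for other random sizes outside the setting of the Corollary.

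## Appendix A: Proof of Theorem 1

We argue under $\mathcal H_1$. The argument under $\mathcal H_0$ is the same with $-Z$ in place of $Z$. Let $g(z)=\mathbb P_1(Z<-z)/\bar F_1(z)$ for $0\le z<z^*$.

*Part i).* Suppose that $g(z)\to0$ and that $N$ is tight. Fix $c>1$. For large $\nu$, choose $z_\nu$ with $\bar F_1(z_\nu)=c^2/\nu$, so that $z_\nu\to z^*$.

On the event $N\in[\nu/c,c\nu]$, a miss requires either that $|Z_i|\le z_\nu$ for all $i\le\lceil\nu/c\rceil$, or that $Z_i<-z_\nu$ for some $i\le c\nu$. Hence
$$\beta\le\mathbb P_1\big(N\notin[\nu/c,c\nu]\big)+e^{-c}+c^3g(z_\nu).$$
Letting $\nu\to\infty$ and then $c\to\infty$ gives $\beta\to0$. Deterministic size is a special case.

Conversely, for $z<z^*$ put $y=\bar F_1(z)$ and $n=\lfloor1/y\rfloor\ge1/(2y)$. A miss occurs if one statistic lies below $-z$ and all others have modulus at most $z$. Therefore, with $n$ sensors,
$$\beta\ge n\,y\,g(z)(1-y)^{n-1}\ge\frac{g(z)}{2e}.$$
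As $z\uparrow z^*$ we have $n\to\infty$, so consistency forces $g(z)\to0$.

*Part ii).* The variables $Y_i=\bar F_1(|Z_i|)$ are iid uniform, and the winner is the sensor with the smallest $Y_i$. The lower record values of an iid uniform sequence form a Poisson process on $(0,1)$ with intensity $dy/y$ [16, Sect. 4.1].

Given all the $Y_i$, the signs are independent, and $Z_i<0$ with a probability $q(Y_i)$. The number of records with negative sign is thus Poisson with mean
$$\int_0^1\frac{q(y)}y\,dy=\mathbb E_1\!\left[\frac{1\{Z<0\}}{\bar F_1(|Z|)}\right],$$
and it is a.s. infinite if the mean is infinite.

If the mean is finite, the decision is a.s. correct for all large $n$. Then $\beta\to0$ whenever $N\to\infty$ in probability. If the mean is infinite, let $N$ be the first $n\ge\nu$ at which the decision is wrong. This size is a.s. finite and gives $\beta=1$. ∎

## Appendix B: Proof of Theorem 2

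*Part i).* The timer (3) is atomless, and $D=1$ exactly when its second term is the smaller. For small $t$, define $a$ and $b$ by $a\rho(a)=bG(b)=t$. Then
$$\{\tau<t,D=1\}=\{U>1-a\},\qquad\{\tau<t,D=0\}=\{U<b\}.$$
Given $\tau<t$, the odds of a wrong vote are $a/b$ under $\mathcal H_0$ and $G(b)/\rho(a)$ under $\mathcal H_1$. These two odds are equal, and their product is
$$\frac{G(b)/b}{\rho(a)/a}\longrightarrow\frac{r(0+)}{r(1-)}=0\qquad(t\downarrow0).$$
So $(2D-1)/\tau$ is tail dominant, and Theorem 1 applies.

*Part ii).* We first prove an inequality valid for all policies and all laws. Take atomless firing times in $(0,1)$ and put
$$a_i(t)=\mathbb P_0(\tau_i\le t,D_i=1),\qquad b_i(t)=\mathbb P_0(\tau_i\le t,D_i=0).$$
Let $A_i(t)$ and $B_i(t)$ be the same probabilities under $\mathcal H_1$. Let $a,b,B$ denote the sums over $i$ of $a_i,b_i,B_i$. All these functions are continuous.

A miss occurs if no timer with vote 1 is set to a value at most $t$, while some timer with vote 0 is. Hence, for every $t$,
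$$\beta\ge\prod_i(1-A_i)-\prod_i(1-A_i-B_i)\ge\big(1-e^{-B}\big)\prod_i(1-A_i), \tag{8}$$
where we used $1-A_i-B_i\le(1-A_i)e^{-B_i}$.

Now let $|L|\le\log\kappa$ and $\alpha\le1/4$. Choose $t$ with $\prod_i(1-a_i-b_i)=1/2$. Then $a_i\le1/2$ and $a\le\log2$. Under $\mathcal H_0$, the network decides $\mathcal H_0$ by time $t$ with probability at least $1/4$. So $b\ge1/4$ and $B\ge1/(4\kappa)$.

Also $A_i\le\kappa a_i$ and $1-A_i\ge(1-a_i)/\kappa\ge1/(2\kappa)$. Therefore
$$-\log(1-A_i)\le \frac{A_i}{1-A_i}\le2\kappa^2a_i .$$
Substitution in (8) gives the bound. ∎

## Appendix C: Proof of Theorem 3

*Part i), converse.* Write a common policy in the form (1), and let $F$ be the cdf of $Z$ under $\mathcal H_0$. Define $\widetilde Z_i=F^{-1}(U_i)$. Under $\mathcal H_0$ this has the law of $Z_i$. Under $\mathcal H_1$, (2) gives
$$\mathbb P_1(\widetilde Z_i\le z)=G(F(z))\le\mathbb P_1(Z_i\le z),$$
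so $\widetilde Z_i$ is stochastically larger than $Z_i$.

The left side of (1) is nondecreasing in each of its independent arguments. Replacing every $Z_i$ by $\widetilde Z_i$ thus preserves the false-alarm probability and does not increase the miss probability. The new test is
$$F^{-1}(U_+)+F^{-1}(U_-)>0,$$
which depends only on $(U_-,U_+)$. By the Neyman–Pearson lemma, it cannot beat the test with critical region $\mathcal W$.

*Part i), achievability.* The bracket in (4) equals $\int_0^1r((1-t)u+tv)\,dt$. Hence $\Lambda_n$ is nondecreasing in each variable. It follows that $\mathcal W$ is symmetric and is preserved when either coordinate increases. In particular, $h$ is nonincreasing and $T(u)=u-h(u)$ is strictly increasing.

If $(u,v)\in\mathcal W$, then $v\ge h(u)$ and, by symmetry, $u\ge h(v)$. If $(u,v)\notin\mathcal W$, then $v\le h(u)$ and $u\le h(v)$. Consequently
$$T(u)+T(v)=(v-h(u))+(u-h(v))$$
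is nonnegative on $\mathcal W$ and nonpositive outside it. Its zero set is Lebesgue-null, because $T$ is strictly increasing. With $Z_i=T(U_i)$, the event (1) therefore coincides a.s. with $\{(U_-,U_+)\in\mathcal W\}$.

*Part ii), the relevant likelihood ratio.* The ranks form a Poisson process on $(0,1)$ with intensity $\nu$ under $\mathcal H_0$ and $\nu r$ under $\mathcal H_1$. We have $0<u_0<1$, with $r\le1$ below $u_0$ and $r>1$ above it.

Let $V_-=\min(u_0,U_-)$ and $V_+=\max(u_0,U_+)$, both equal to $u_0$ if $N=0$. These variables are independent. Their log-likelihood ratios are, respectively,
$$1\{V_-<u_0\}\log r(V_-)+\nu\int_0^{V_-}(1-r)\quad\text{and}\quad1\{V_+>u_0\}\log r(V_+)-\nu\int_{V_+}^1(r-1).$$
Now $\int_0^{u_0}(1-r)=\int_{u_0}^1(r-1)$. Also, $\Psi_i$ is a nondecreasing function of $U_i$, nonpositive below $u_0$ and positive above it. The log-likelihood ratio of $(V_-,V_+)$ is therefore
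$$\Gamma=\max(0,\Psi_1,\dots,\Psi_N)+\min(0,\Psi_1,\dots,\Psi_N).$$
Choose $\lambda$ and $p$ as in the Neyman–Pearson test of size $\alpha$, which decides $\mathcal H_1$ when $\Gamma>\lambda$, and with probability $p$ when $\Gamma=\lambda$.

*Part ii), achievability.* As a function of the rank, $\Psi$ vanishes where $r=1$ and is strictly increasing elsewhere. So its only possible atom is 0. The two terms of $\Gamma$ are independent. Hence $\Gamma$ has no atom other than 0, and a.s. $\Gamma=0$ only when no $\Psi_i$ is nonzero.

For $\lambda=0$, it follows that the stated policy decides by the sign of $\Gamma$, and by a coin of bias $p$ when $\Gamma=0$.

For $\lambda\ne0$, add a fictitious sensor with $\Psi_0=0$. This leaves the decision a.s. unchanged: if the fictitious sensor wins, all real values lie between 0 and $\lambda$ and vote as it does. In the enlarged network the winner is at distance at least $|\lambda|/2$ from $\lambda/2$. So it a.s. votes 1 exactly when it lies above $\lambda/2$. This happens exactly when the largest and smallest values sum to more than $\lambda$, that is, when $\Gamma>\lambda$.

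*Part ii), converse.* Take a common policy with atomless times in $(0,1)$. Let $a_1(t)$ and $b_1(t)$ be the single-sensor functions of Appendix B. Let $\sigma_k$ be the smallest timer among sensors with vote $k$, with $\sigma_k=\infty$ if there is none.

By Poisson thinning, $\sigma_0$ and $\sigma_1$ are independent under each hypothesis. By (2),
$$\mathbb P_0(\sigma_1>t)=e^{-\nu a_1(t)},\qquad\mathbb P_1(\sigma_1>t)\ge e^{-\nu\rho(a_1(t))},$$
$$\mathbb P_0(\sigma_0>t)=e^{-\nu b_1(t)},\qquad\mathbb P_1(\sigma_0>t)\le e^{-\nu G(b_1(t))}.$$
Given these times, the policy decides $\mathcal H_1$ with probability
$$\phi(\sigma_1,\sigma_0)=1\{\sigma_1<\sigma_0\}+p_0\,1\{\sigma_1=\sigma_0\},$$
where $p_0$ is the bias used by an empty network. The function $\phi$ is nonincreasing in $\sigma_1$ and nondecreasing in $\sigma_0$.

Form a process $\Pi_1$ from the ranks above $u_0$ and an auxiliary Poisson process of intensity $\nu$ on $(0,u_0)$. Form $\Pi_0$ from the ranks below $u_0$ and an auxiliary Poisson process of intensity $\nu$ on $(u_0,1)$. The auxiliary processes are independent of each other and of the data. Then $\Pi_1$ and $\Pi_0$ are independent. Both have intensity $\nu$ under $\mathcal H_0$. Under $\mathcal H_1$, their intensities are $\nu\max(r,1)$ and $\nu\min(r,1)$. Define
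$$\tilde\sigma_1=\inf\{t:\Pi_1\text{ meets }[1-a_1(t),1)\},\qquad\tilde\sigma_0=\inf\{t:\Pi_0\text{ meets }(0,b_1(t)]\},$$
with value $\infty$ if there is no such $t$.

Under $\mathcal H_0$, this pair has the law of $(\sigma_1,\sigma_0)$. Under $\mathcal H_1$,
$$\mathbb P_1(\tilde\sigma_1>t)\le e^{-\nu\rho(a_1(t))},\qquad\mathbb P_1(\tilde\sigma_0>t)\ge e^{-\nu G(b_1(t))}.$$
So $\tilde\sigma_1$ is stochastically smaller than $\sigma_1$, and $\tilde\sigma_0$ is stochastically larger than $\sigma_0$. The test $\phi(\tilde\sigma_1,\tilde\sigma_0)$ therefore has the same false-alarm probability as the policy and no larger miss probability. It uses the data only through $(V_-,V_+)$, so it cannot beat the Neyman–Pearson test based on $\Gamma$. ∎

## Appendix D: Proof of Theorem 4

For $x,y>0$ we have $n\rho(x/n)\to x\,r(1-)$ and $nG(y/n)\to y\,r(0+)$. Since $L$ is unbounded, $w_n\to\infty$ pointwise, and so $K_n\to\infty$ at every level. The middle inequality of (6) is trivial. Fix $\varepsilon\in(0,1/3)$.

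*Lower bound in (6).* Fix $0<\delta<\alpha-\alpha'$, and let $x=n(1-U_+)$ and $y=nU_-$. Under $\mathcal H_0$, their joint density $(1-1/n)(1-(x+y)/n)^{n-2}$ tends to $e^{-x-y}$. By Scheffé's lemma, $(x,y)$ tends to $(E_1,E_2)$ in total variation. The laws of $E_2$ and $(1+\delta)E_2$ differ by at most $\delta$ in total variation.

When $(1+\delta)U_-\le1$, an event whose probability tends to 1, monotonicity of $r$ gives
$$r(U_+)\le\frac{n\rho(x/n)}x,\qquad r(U_-)\le\frac{nG((1+\delta)y/n)}{\delta y}.$$
Moreover, $G(U_+)-G(U_-)\le e^{-\rho(x/n)}$ and $(n-2)\log(U_+-U_-)=O_P(1)$.

Insert these estimates in (4). Use $\log z\le\varepsilon z+\log(1/\varepsilon)$ with $z=n\rho(x/n)$, and use $nG((1+\delta)y/n)\le(1+\delta)y$ to pass from $\log$ to $\log^+$. This yields, under $\mathcal H_0$,
$$-\log\Lambda_n(U_-,U_+)\ge(1-2\varepsilon)\,w_n\big(x,(1+\delta)y\big)-O_P(1).$$
Put $k=(1-3\varepsilon)K_n(\alpha')$. Since $K_n(\alpha')\to\infty$,
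$$\mathbb P_0(\Lambda_n>e^{-k})\le\mathbb P\big(w_n(E_1,E_2)<K_n(\alpha')\big)+\delta+o(1)\le\alpha'+\delta+o(1).$$
For large $n$, the test $\{\Lambda_n>e^{-k}\}$ thus has level $\alpha$. Its miss probability is $\mathbb P_1(\Lambda_n\le e^{-k})\le e^{-k}$. Theorem 3 gives $\beta_n^*(\alpha)\le e^{-k}$, and $\varepsilon$ is arbitrary.

*Upper bound in (6).* Choose $\eta\in(0,1/e)$ and a new $\delta\in(0,1)$ so small that
$$e^{-\delta}(1-\alpha-2\eta)>1-\alpha''$$
and $-\log(1-z)\le(1+\varepsilon)z$ for $0\le z\le\rho(\delta)$. Put $M=\log(1/\eta)$. The constants $C_1$ and $C$ below depend neither on $n$ nor on the policy.

Take any policy of level $\alpha$, and use the notation of Appendix B. Choose $t_*$ with
$$\prod_i\big(1-a_i(t_*)-b_i(t_*)\big)=\eta .$$
At $t_*$ we have $a+b\le M$ and $a_i\le1-\eta$ for all $i$. Call sensor $i$ *heavy* if $a_i(t_*)+b_i(t_*)>\delta$, and *light* otherwise. There are at most $M/\delta$ heavy sensors.

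Let $t\le t_*$. By (2), a heavy sensor has $1-A_i(t)\ge G(\eta)$, and a light one has $-\log(1-A_i(t))\le(1+\varepsilon)\rho(a_i(t))$. Jensen's inequality gives
$$\sum_i\rho(a_i)\le n\rho(a/n),\qquad B\ge\sum_iG(b_i)\ge nG(b/n).$$
Since $1-e^{-B}\ge\min(B,1)/2$, inequality (8) yields
$$\log\frac1\beta\le(1+\varepsilon)\,n\rho\!\left(\frac{a(t)}n\right)+\log^+\frac1{B(t)}+C_1,\qquad t\le t_* . \tag{9}$$

Let $t_1$ be the first time at which $\sum_{i\text{ heavy}}b_i(t)=\eta$, if this occurs before $t_*$. Otherwise let $t_1=t_*$. When $t_1<t_*$, some heavy sensor has $b_i(t_1)\ge\eta\delta/M$, so that $B(t_1)\ge G(\eta\delta/M)$.

Put $C=C_1-\log G(\eta\delta/M)$ and consider the event
$$\mathcal E=\big\{\log(1/\beta)\le(1+\varepsilon)\,w_n(E_1,E_2)+C\big\}.$$
For $0<y\le b(t_1)$, let $t(y)$ be the first time at which $b(t)=y$. By (9), $\mathcal E$ holds in each of the following cases:

- (a) $E_2\le b(t_1)$ and $E_1\ge a(t(E_2))$;
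- (b) $t_1<t_*$ and $E_1\ge a(t_1)$.

Under $\mathcal H_0$, a correct decision requires one of three events.

First, a heavy sensor may win with vote 0 by time $t_1$. This has probability at most $\eta$.

Second, a light sensor may win with vote 0 by time $t_1$. This has probability
$$\sum_{i\text{ light}}\int_0^{t_1}\prod_{j\ne i}(1-a_j-b_j)\,db_i\le e^\delta\int_0^{t_1}e^{-a-b}\,db=e^\delta\int_0^{b(t_1)}e^{-a(t(y))-y}\,dy .$$
By (a), this is at most $e^\delta\,\mathbb P(\mathcal E,\ E_2\le b(t_1))$.

Third, no sensor may fire by time $t_1$. If $t_1=t_*$, this has probability $\eta$. Otherwise it has probability at most $e^{-a(t_1)-b(t_1)}$, which by (b) is at most $\mathbb P(\mathcal E,\ E_2>b(t_1))$.

Summing gives $1-\alpha\le2\eta+e^\delta\,\mathbb P(\mathcal E)$, so $\mathbb P(\mathcal E)>1-\alpha''$. By the definition of $K_n$,
$$\log(1/\beta)\le(1+\varepsilon)K_n(\alpha'')+C .$$
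This holds for every policy of level $\alpha$, and (6) follows.

*Proof of (7).* Concavity gives $\min(c,1)\rho(p)\le\rho(cp)\le\max(c,1)\rho(p)$ for $c>0$. The extra condition thus implies $w_n(E_1,E_2)/(n\rho(E_1/n))\to1$ a.s. The $\alpha$-quantile of $E_1$ is $c_\alpha$. Hence, for $0<\alpha_1<\alpha'$ and $\alpha''<\alpha_2<1$,
$$K_n(\alpha')\ge(1-o(1))\frac{c_{\alpha_1}}{c_\alpha}\,n\rho(c_\alpha/n),\qquad K_n(\alpha'')\le(1+o(1))\frac{c_{\alpha_2}}{c_\alpha}\,n\rho(c_\alpha/n).$$
Insert these bounds in (6) and let all four auxiliary levels tend to $\alpha$. ∎

## Appendix E: Proof of Proposition 1

Let $Q$ be the standard Gaussian tail function. We use $Q(t)\sim\varphi(t)/t$ as $t\to\infty$, and $Q^{-1}(c/n)=\sqrt{2\log n}+o(1)$ for fixed $c>0$.

*Part i).* Here $\rho(p)=Q(Q^{-1}(p)-\mu)$ and $G(p)=Q(Q^{-1}(p)+\mu)$. Therefore
$$n\rho(c/n)\sim c\,e^{\mu\sqrt{2\log n}-\mu^2/2},\qquad nG(c/n)\sim c\,\omega_n ,$$
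and (7) applies.

The detector of [1] decides $\mathcal H_0$ when the observation of largest modulus lies below $-x_n$, where $\mathbb P_0(X\ge-x_n)^n=\alpha$. Put $m_n=n\mathbb P_1(X<-x_n)$, so that $m_n\sim\omega_n\log(1/\alpha)$. For large $n$,
$$m_n\,\mathbb P_1(|X|<x_n)^{n-1}\le\beta\le m_n .$$
Since $\mathbb P_1(X>x_n)=\mathbb P_0(X<-x_n)$, the factor $\mathbb P_1(|X|<x_n)^{n-1}$ tends to $\alpha$.

*Part ii).* By Theorem 3, the least error probability is $\iint\min(\pi_0f_0,\pi_1f_1)$, where $f_j$ is the density under $\mathcal H_j$ of the extreme observations $x<y$, in any coordinates. We use $a=nQ(y-\mu/2)$ and $b=nQ(-x-\mu/2)$. In these coordinates,
$$f_0=\tfrac{n-1}n\,e^{-\mu y}\,\mathbb P_0(x<X<y)^{n-2},\qquad f_1=\tfrac{n-1}n\,e^{\mu x}\,\mathbb P_1(x<X<y)^{n-2}.$$
For fixed $a,b>0$, the estimates above give $f_0/\omega_n\to e^{-b}$ and $f_1/\omega_n\to e^{-a}$.

The region $a>n/2$ has $\mathbb P_1$-probability $2^{-n}$, and the region $b>n/2$ has $\mathbb P_0$-probability $2^{-n}$. Both are negligible. Elsewhere we use the inequality $Q(t)\le Q(s)e^{-(t-s)^2/2}$, valid for $0\le s\le t$. It gives
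$$Q^{-1}(1/n)-Q^{-1}(a/n)\le\sqrt{2\log^+a},$$
and likewise for $b$. For $n\ge4$ we also have $\mathbb P_0(x<X<y)^{n-2}\le e^{-b/2}$ and $\mathbb P_1(x<X<y)^{n-2}\le e^{-a/2}$. With $z=\max(a,b)$, it follows that
$$\min(f_0,f_1)/\omega_n\le C\exp\big(\mu\sqrt{2\log^+z}-z/2\big),$$
which is integrable. By dominated convergence, the error probability divided by $\omega_n$ tends to
$$\iint\min(\pi_0e^{-b},\pi_1e^{-a})\,da\,db=\int_0^{\pi_{\min}}\log\frac{\pi_0}s\,\log\frac{\pi_1}s\,ds=\pi_{\min}\Big(2+\log\frac{\pi_{\max}}{\pi_{\min}}\Big).$$
∎

## Appendix F: Proof of Proposition 2

A common shift of the clocks is immaterial, so assume $\operatorname{ess\,inf}\xi=0$.

*Part i).* Let $\tau=1/|Z|$ and
$$e_j(t)=\sup_{0<s\le t}\mathbb P_j(D\ne j\mid\tau<s).$$
Tail dominance says that $e_j(t)\to0$ as $t\downarrow0$. Conditioning on $\xi\ge0$ gives
$$\mathbb P_j(D\ne j,\ \tau+\xi<t)\le e_j(t)\,\mathbb P_j(\tau+\xi<t).$$
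The time $\tau+\xi$ is atomless and has essential infimum 0. Hence $(2D-1)/(\tau+\xi)$ is tail dominant, and Theorem 1 applies.

*Part ii).* By symmetry it suffices to work under $\mathcal H_1$. Put $\theta=\theta_1$ and $m=\theta+\sqrt{2\log n}$, and let $Y$ be the modulus of the winner's observation. The winner is determined by the moduli and the offsets. Conditioning on them gives
$$\beta=\mathbb E_1\big[(1+e^{2\theta Y})^{-1}\big].$$
Since $\mathbb P_1(Y>m)\le2nQ(\sqrt{2\log n})\to0$, we obtain $\beta\ge(1-o(1))e^{-2\theta m}$.

For the upper bound, fix $\varepsilon>0$ and let $y=m-2\varepsilon$. Suppose that some sensor satisfies
$$X_i\ge y+\varepsilon\quad\text{and}\quad\xi_i\le\frac1y-\frac1{y+\varepsilon}.$$
Then the winner fires by time $1/y$, and so $Y\ge y$. Each sensor satisfies these two conditions with a probability
$$p_n\ge \frac{c\,Q(\sqrt{2\log n}-\varepsilon)}{\log n}$$
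for large $n$, where $c>0$ depends on $\varepsilon$, $\theta$ and $\Delta$. Thus $np_n\ge\exp(\tfrac\varepsilon2\sqrt{2\log n})$ for large $n$, and
$$\beta\le e^{-2\theta y}+e^{-np_n}=\big(e^{4\theta\varepsilon}+o(1)\big)e^{-2\theta m}.$$
Letting $\varepsilon\downarrow0$ gives $\beta\sim e^{-2\theta m}$. ∎
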